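# Critical Firing Rates for Control and Estimation of Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The best neural code for controlling a linear system need not be the best one for estimating its state. We ask whether the two tasks can even differ in whether an adequate code exists. We consider an unstable, stabilisable linear system with Brownian noise, observed by finitely many Poisson neurons. Their tuning curves are fixed in time and may take any values between zero and a peak rate. We determine, in every dimension, the critical total peak rate above which the long-run quadratic control cost can be made finite. We then show that tracking the uncontrolled system with bounded mean squared error always has a strictly higher critical rate. For a scalar system with growth rate $a$, the two critical rates are exactly $3\sqrt3\,a$ and $12a$. Every sigmoid rising from zero to the peak rate attains the first, whereas no finite population of Gaussian tuning curves can control this system.

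## 1 Introduction

Susemihl, Meir and Opper [1] studied linear-quadratic control from the spikes of a dense population of Gaussian tuning curves. They found that the optimal tuning widths for control and for estimation differ. In a dense code the total firing rate is the same at every state, and the posterior covariance does not depend on the control. The two tasks then weigh the same uncertainty in different ways.

Covering an unbounded state space in this way takes infinitely many neurons. The idealisation is mild for the stable examples of [1], but it matters for an unstable system such as a balanced pole. A passive observer of such a system must cope with a state that runs across the whole space. A controller can keep the state where the neurons are informative, an instance of the dual effect [2]. This suggests a question. Can a given budget of neurons be sufficient to control a system and yet insufficient to estimate it, however the tuning curves are chosen? We show that this happens for every unstable, stabilisable linear system.

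The closest earlier work concerns control under communication constraints. Nair and Evans [3] found the critical bit rate for mean-square stabilisation over a noiseless link. For noisy links and bounded disturbances, Sahai and Mitter [4] reduced the problem to an anytime capacity region, for which they gave inner and outer bounds. They also used the plant as a feedback link, and gave a random-coding condition for memoryless, time-varying sensors. Explicit necessary conditions and sufficient conditions for vector plants are known for several lossy channels [5, 6], but do not coincide in general. Khojasteh, Franceschetti and Ranade [7] treated an undisturbed scalar plant over a timing channel, with convergence in probability; there estimation and control have the same threshold. Li et al. [8] study the information that a sensor must deliver for stabilisation. Here we obtain matching explicit conditions in every dimension, with unbounded noise and a sensor that has neither memory nor a clock.

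We also draw on the theory of the Poisson channel. Its capacity at peak rate $\phi$ is $\phi/e$ [9], and its error exponents are known without feedback [10] and with feedback [11]. The scalar case of our lower bound for control corresponds to Sahai's uncertainty-focusing bound [12]. The lower bound $12a$ for estimation is deduced from a theorem of Burnashev and Kutoyants [13] on static parameters. We show that a fixed tuning curve attains it for a state driven by noise.

Section 1.1 states the model and the results. Section 2 treats control, Section 3 treats estimation, and Section 4 discusses consequences and limitations.

### 1.1 Critical Rates for the Two Tasks

The state $X_t\in\mathbb R^n$ obeys
$$
dX_t=(AX_t+BU_t)\,dt+D^{1/2}dW_t .
$$
Here $D\succeq0$, the pair $(A,B)$ is stabilisable, and $X_0$ is a nondegenerate Gaussian independent of $W$. Let $a_1\ge\dots\ge a_n$ be the real parts of the eigenvalues of $A$, and put $S_k=a_1+\dots+a_k$. We assume throughout that $a_1>0$.

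The state is observed through $M$ Poisson neurons with rates $\lambda^m(X_t)$, where the tuning curves $\lambda^m:\mathbb R^n\to[0,\phi]$ are measurable. The *total peak rate* is $\Phi=M\phi$. A controller is a causal function of the spikes and of a private random seed. A code *admits control* if some controller achieves
$$
\limsup_{T\to\infty}\frac1T\,\mathbf E\int_0^T\big(X_t^\top QX_t+U_t^\top RU_t\big)\,dt<\infty ,\qquad Q,R\succ0 .
$$
For estimation we set $U=0$ and let $\mathrm{mmse}(t)$ be the mean squared error of the posterior mean of $X_t$ given the spikes up to time $t$. A code *admits estimation* if $\limsup_T T^{-1}\int_0^T\mathrm{mmse}(t)\,dt<\infty$.

For any fixed $M$, let $\Phi_c$ and $\Phi_e$ be the infima of the values of $\Phi$ at which some code admits control or estimation, respectively.

**Theorem 1.** *The critical rate for control is*
$$
\Phi_c=\max_{1\le k\le n}\Big(1+\frac2k\Big)^{1+k/2}S_k. \tag{1}
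$$
*Above this rate, one tuning curve with values in $\{0,\phi\}$, shared by all neurons, suffices. Below it, $\mathbf E|X_t|^2$ grows exponentially under every controller, even if the tuning curves may depend on time and on past spikes.*

**Theorem 2.** *Let $n=1$ and $A=a$, so that $\Phi_c=3\sqrt3\,a$. If $\Phi>\Phi_c$, every code whose tuning curves tend to $0$ at $-\infty$ and to $\phi$ at $+\infty$ admits control. A code with integrable tuning curves never admits control.*

**Theorem 3.** *In every dimension, $\Phi_e>\Phi_c$ and $\Phi_e\ge12a_1$. For $n=1$, $\Phi_e=12a_1$.*

In the proofs we choose the unit of time so that $\Phi=1$. The letters $c,C$ denote positive constants that may change from line to line. We use Gallager's function for the Poisson channel,
$$
g(s)=\max_{0\le q\le1}\,(q-q^{1+s})=s(1+s)^{-1-1/s}.
$$
Its derivative $g'(s)=(1+s)^{-1-1/s}\cdot s^{-1}\log(1+s)$ is a product of two positive decreasing factors. Thus $g$ is concave and $0<g'<1$. The rate $\Phi=1$ exceeds the right side of (1) exactly when
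$$
\tfrac2kS_k<g\big(\tfrac2k\big)\qquad\text{for all }k. \tag{2}
$$

## 2 Control with a Finite Poisson Code

### 2.1 The Rate That Control Requires

We first reduce both tasks to the estimation of a static parameter. Fix $T$ and $k$, and take a singular value decomposition $e^{AT}=O\,\mathrm{diag}(\sigma_i)\,O'$ with decreasing $\sigma_i$. Reveal to the observer the path of $W$, the seed, and the last $n-k$ coordinates of $O'X_0$. The remaining unknown is
$$
Y=\big(\sigma_i(O'X_0)_i\big)_{i\le k}.
$$
Weyl's inequality gives $\sigma_1\cdots\sigma_k\ge e^{S_kT}$. The conditional Gaussian density $\pi_0$ of $Y$ therefore satisfies
$$
\pi_0\le Ce^{-S_kT}, \tag{3}
$$
with $C$ independent of $T$. The first $k$ coordinates of $O^\top X_T$ differ from $Y$ by a quantity known to this observer. Hence $\mathbf E|X_T|^2$ in the control problem, and $\mathrm{mmse}(T)$ in the estimation problem, are at least the observer's mean squared error for $Y$.

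Let $0<s<2/k$, and define $\mathcal R(\rho)=\big(\int\rho^{1/(1+s)}\big)^{1+s}$. Given $Y=y$, the revealed data and the past spikes, neuron $m$ has a known rate $\phi f^m_t(y)$ with $0\le f^m_t\le1$. Let $\rho_t$ be $\pi_0$ times the likelihood with respect to a reference law $\mathbf P^*$ under which every neuron fires at rate $\phi$. Since $\mathcal R$ is homogeneous of degree one, the posterior $\pi_t$ satisfies $\mathbf E\mathcal R(\pi_t)=\mathbf E^*\mathcal R(\rho_t)$.

Write $\langle\cdot\rangle$ for the average with weight proportional to $\rho_t^{1/(1+s)}$. Between spikes, $\log\mathcal R(\rho_t)$ has derivative $\phi\sum_m(1-\langle f^m_t\rangle)$. A spike of neuron $m$ multiplies $\mathcal R(\rho_t)$ by
$$
\big\langle(f^m_t)^{1/(1+s)}\big\rangle^{1+s}\ge\langle f^m_t\rangle^{1+s}.
$$
Under $\mathbf P^*$, the drift of $\mathcal R(\rho_t)$ is therefore at least
$$
\mathcal R(\rho_t)\,\phi\sum_m\big(\langle f^m_t\rangle^{1+s}-\langle f^m_t\rangle\big)\ge-g(s)\,\mathcal R(\rho_t).
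$$
As $\mathcal R(\rho_t)\le e^t\mathcal R(\pi_0)$, we may take expectations. With $\mathcal R(\pi_0)\ge(\sup\pi_0)^{-s}$ and (3), this gives $\mathbf E\mathcal R(\pi_T)\ge ce^{(sS_k-g(s))T}$.

If a density $\pi$ on $\mathbb R^k$ has total variance $b^2$, Hölder's inequality gives
$$
\mathcal R(\pi)\le2\Big(\int(1+|y|^2/b^2)^{-1/s}dy\Big)^{s}=Cb^{ks}.
$$
The integral is finite because $s<2/k$. By Jensen's inequality,
$$
\big(\mathbf E|X_T|^2\big)^{ks/2}\ge c\,e^{(sS_k-g(s))T}.
$$
If $\frac2kS_k>g(\frac2k)$, the exponent is positive for $s$ close to $2/k$. This proves the negative part of Theorem 1.

### 2.2 Searching with Spikes

We now assume (2). We may discard the strictly stable modes, whose average second moment is finite whenever that of $U$ is. Thus $(A,B)$ is controllable and all $a_i\ge0$. Since $a_1<g(2)/2<1/5$, we can choose a Euclidean norm with $\|e^{At}\|\le e^{t/5}$ for $t\ge0$. We pool the neurons into one spike train, whose rate is at most one.

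Suppose for the moment that a static number $y$ produces spikes at rate $1\{y>\theta_t\}$, and that we may move the threshold $\theta_t$ freely. The following search is a tilted version of probabilistic bisection [14, 15], analysed in the manner of Arıkan's guessing bound [16].

Fix $s>0$ and put $q=(1+s)^{-1/s}$. Let $w_0$ be a positive, nonincreasing probability density on an interval that contains $y$ and has left endpoint $\ell_0<y$. Choose $\theta_t$ so that $w_{t-}$ has mass $q$ to its right, and update by
$$
\dot w_t(u)=\frac{q-1\{u>\theta_t\}}{1+s}\,w_t(u)\ \text{ between spikes},\qquad
w_t(u)=\frac{1\{u>\theta_t\}}q\,w_{t-}(u)\ \text{ at a spike}.
$$
This is well defined, because between spikes each tail mass $G$ solves the Lipschitz equation $\dot G=(qG-\min(G,q))/(1+s)$. Let $\ell_t$ be the threshold at the latest spike, or $\ell_0$ if there has been none.

**Lemma 1.** *The ratio $w_t/w_0$ is nonincreasing to the right of $\ell_t$, and*
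$$
0<y-\ell_t\le\frac1{w_t(y)},\qquad \mathbf E\,w_t(y)^{-s}\le e^{-g(s)t}\,w_0(y)^{-s}.
$$

*Proof.* To the right of $\ell_t$, every update has multiplied the density by a nonincreasing function. So $w_t$ is nonincreasing there, and $(y-\ell_t)w_t(y)\le1$. The relative drift of $w_t(y)^{-s}$, including jumps, is
$$
-\frac{s\,(q-1\{y>\theta_t\})}{1+s}+1\{y>\theta_t\}\,(q^s-1)=-\frac{sq}{1+s}=-g(s).
$$
Hence $e^{g(s)t}w_t(y)^{-s}$ is a nonnegative local martingale. ∎

In several dimensions, each inequality in (2) calls for its own value of $q$. We meet all of them at once by adapting $s$ during the search.

**Lemma 2.** *Suppose a static point $x$, with $|x|<r$, produces spikes at rate one when it lies in a half-space of our choice, and no spikes otherwise. For every $\epsilon>0$ there is a causal procedure of bounded duration $H$ that returns a bounded vector $\hat x$ and a number $\Lambda$ from a finite set of powers of two, such that for every such $x$,*
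$$
|e^{AH}x-\hat x|\le\Lambda,\qquad \mathbf E\Lambda^2\le\epsilon .
$$

*Proof.* Let $J,\tau$ be integers and $T=J\tau$. Decompose $e^{AT}$ as in Section 2.1. The point $O^\top e^{AT}x$ lies in a box with sides $2r\sigma_i$. The product $\sigma_1\cdots\sigma_k$ is the norm of the $k$-th exterior power of $e^{AT}$, which grows at exponential rate $S_k$. By (2), there is $\gamma>0$ such that
$$
(\sigma_1\cdots\sigma_k)^{2/k}\le Ce^{(g(2/k)-\gamma)T}\qquad\text{for all }k,T. \tag{4}
$$

We shrink the box in $J$ stages. At stage $j$, take its longest side and rescale it to $(0,1]$, with unknown coordinate $y$. Run the search for time $\tau$, with uniform $w_0$ and a parameter $s_j\in[2/n,2]$. Put
$$
m_j=\min\big(\lfloor-\log(y-\ell_\tau)\rfloor,\ \tau\big).
$$
Conditionally on the past, Lemma 1 gives
$$
\mathbf Ee^{-s_jm_j}\le e^2e^{-g(s_j)\tau}+e^{-s_j\tau}\le9e^{-g(s_j)\tau}. \tag{5}
$$

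Next find $m_j$ exactly, using $\lceil\log_2(\tau+1)\rceil$ comparisons. For one comparison, alternate between a half-space and its complement at unit intervals until a spike occurs. This takes at most $1+2\mathcal E$ time units, where $\mathcal E$ is a standard exponential variable, and $\mathbf Ee^{\frac25(1+2\mathcal E)}<8$. Finally, replace the side by $(\ell_\tau,\ell_\tau+e^{-m_j}]$.

The functions $F_j(s)=g(s)-sm_j/\tau$ are concave, with $|F_j'|\le1$. Set $s_1=2$, and let $s_{j+1}$ be the projection of $s_j+2F_j'(s_j)/\sqrt J$ onto $[2/n,2]$. This is online gradient ascent [17]. For every $s$ in that interval, concavity gives
$$
F_j(s)-F_j(s_j)\le\tfrac{\sqrt J}4\big[(s_j-s)^2-(s_{j+1}-s)^2\big]+\tfrac1{\sqrt J}.
$$
Summing over $j$,
$$
\sum_jF_j(s)\le\sum_jF_j(s_j)+2\sqrt J. \tag{6}
$$

Let $b$ be the longest side at the end, and let $k$ be the number of sides ever treated. Each of these was the longest when last treated, so its final length is at least $be^{-\tau}$. Therefore
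$$
(be^{-\tau})^k\le(2r)^k\sigma_1\cdots\sigma_k\,e^{-\sum_jm_j}.
$$
By (4), and (6) at $s=2/k$,
$$
b^2\le Ce^{\tau(2+2\sqrt J-\gamma J)}\prod_je^{g(s_j)\tau-s_jm_j}.
$$

Let $H'$ be the total time spent on comparisons and $H=T+H'$. The final box locates $e^{AH}x$ within $\Lambda=\sqrt n\,b\,e^{H'/5}$. Successive conditioning and (5) give
$$
\mathbf E\Lambda^2\le Ce^{\tau(2+2\sqrt J-\gamma J)}\big(9\cdot8^{\lceil\log_2(\tau+1)\rceil}\big)^J .
$$
Fix $J$ so that $2+2\sqrt J-\gamma J<0$. The right side then tends to zero as $\tau\to\infty$.

To bound the duration, abort at a large time $H_0$ and return $\hat x=0$, $\Lambda=re^{H_0/5}$. The added contribution tends to zero as $H_0\to\infty$, because $\mathbf Ee^{2H'/5}<\infty$. Now $\Lambda$ is bounded above and away from zero, and we round it up to a power of two. ∎

### 2.3 From a Search to a Controller

The controller cannot move the tuning curves, but it can move the state. We use a firing region $\mathcal K$ with $2\mathcal K=\mathcal K$, so that one manoeuvre can be repeated at every scale. The controller keeps track of the current scale, as with zooming quantisers [18]. We need two regions, each with an associated function $\psi$:
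$$
\mathcal K=\bigcup_{j\in\mathbb Z}2^j\mathcal B(v,\kappa),\qquad\psi(x)=1+(4|x|/\kappa)^{30}, \tag{7}
$$
$$
\mathcal K=(0,\infty),\qquad\psi(x)=1+x_+^{2+2\eta}+(4x_-)^{30}. \tag{8}
$$
Here $\mathcal B(v,\kappa)$ is an open ball, $|v|=1$, $0<\kappa<1/4$ and $0<\eta<1$. Put $V(x,L)=L^2\psi(x/L)$. In both cases $V(x,L)-L^2$ is nonincreasing in $L$, and
$$
\psi(x)\ge c(1+|x|^2),\qquad|\nabla\log\psi(x)|\le C/(1+|x|). \tag{9}
$$

An *ideal round* is a causal, possibly randomised rule that selects offsets $z_t$, a stopping time $H\ge1$, a final offset $z^*$ and a scale $\Lambda$. All are bounded by deterministic constants, and $\Lambda$ lies in a finite set of powers of two. Started from $x$, the round sees spikes of rate $1_{\mathcal K}(e^{At}x+z_t)$ and ends in the state $x'=e^{AH}x+z^*$.

We will use a coupling bound. Let $f_t,\tilde f_t\in[0,1]$ be rates that depend on the spike history and on exogenous variables. Generate both spike trains by thinning the same Poisson process. Then
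$$
\mathbf P(\text{the trains differ on }[0,H_0])\le e^{H_0}\,\mathbf E^*\!\int_0^{H_0}|f_t-\tilde f_t|\,dt , \tag{10}
$$
where under $\mathbf E^*$ the history is an independent unit-rate Poisson process. Indeed, the first discrepancy has intensity $|f_t-\tilde f_t|$, and the law of either train has density at most $e^{H_0}$ with respect to $\mathbf P^*$.

**Lemma 3.** *Suppose an ideal round satisfies $\mathbf EV(x',\Lambda)\le\frac9{10}\psi(x)$ for all $x$. Then a code admits control if its pooled rate $\lambda$ satisfies $\lambda(x)-1_{\mathcal K}(x)\to0$ as $\mathrm{dist}(x,\partial\mathcal K)\to\infty$.*

*Proof.* The controller works in rounds and stores a power of two $L\ge L_0$. Within a round, measure lengths in units of $L$ and call the initial state $x$. The state is the sum of the free motion from $x$, a noise term, and the response to this round's controls. The noise term is at most $\omega/L$ in norm, where $\omega$ has all exponential moments. The response is known to the controller, and can be steered to any point in any positive time.

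Given small $\delta$ and $h$, a round has three steps.

1. In time $\delta$, steer the response to a point $\zeta$ drawn uniformly from $\mathcal B(0,\delta)$. Put $\xi=e^{A\delta}x+\zeta$ and restart the clock.
2. Run the ideal rule on the observed spikes, and make the further response $\tilde z_t$ follow $z_t$. On each cell of a time grid of mesh $h$, steer it during the first $h^2$ time units to the average of $z$ over the preceding cell (zero for the first cell). Apply no control during the rest of the cell.
3. After time $H$, steer $\tilde z$ to $e^{A\delta}z^*$ in time $\delta$.

The final state is $x''=e^{A\delta}(e^{AH}\xi+z^*)$ plus the noise term.

Couple this round with the ideal round started from $\xi$. For fixed $\delta$, the probability that the trains differ tends to zero as $h\to0$ and $L\to\infty$, uniformly in $x$. To see this, apply (10) and fix $\epsilon>0$. The two rates differ by $o(1)$ unless $|\tilde z_t-z_t|+\omega/L>\epsilon$, or $e^{At}\xi+z_t$ lies within $2\epsilon$ of $\partial\mathcal K$.

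For every spike history, $\tilde z\to z$ in measure as $h\to0$. So the first exception has vanishing $dt\otimes\mathbf P^*$-measure, and this measure does not involve $x$. Under $\mathbf P^*$, the point $\xi$ is independent of $z_t$ and uniform on a ball of radius $\delta$. The part of any ball of fixed radius lying within $2\epsilon$ of $\partial\mathcal K$ has volume tending to zero with $\epsilon$, uniformly in the centre. This disposes of the second exception.

By (9), $\psi(\xi)\le e^{C\delta}\psi(x)$. Also by (9), when the trains agree, $V(x'',\Lambda)$ is at most $e^{C(\delta+\omega/L)}$ times its ideal counterpart, which is independent of $\omega$. In all cases $V(x'',\Lambda)\le Ce^{C\omega}\psi(x)$. These constants do not depend on $h$, $L\ge1$ or $\delta\le1$. Choose $\delta$ small, then $h$ small and $L_0$ a large power of two. Using the Cauchy–Schwarz inequality on the event of disagreement, we obtain $\mathbf EV(x'',\Lambda)\le0.95\,\psi(x)$.

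Start the next round with scale $\max(\Lambda L,L_0)$. In the original units, the values $V_i$ of $V(X,L)$ at the starts of successive rounds satisfy
$$
\mathbf EV_{i+1}\le0.95\,\mathbf EV_i+L_0^2 .
$$
Within a round, $|U|\le CL$ and the duration is bounded. So by (9) the expected cost of round $i$ is at most $C\,\mathbf EV_i$, which is bounded in $i$. At most $T+1$ rounds begin by time $T$. ∎

### 2.4 A Tuning Curve That Attains the Critical Rate

To finish the proof of Theorem 1, we construct an ideal round for the region (7). The region is chosen so that two spikes certify that the state is not far away.

Take a unit vector $v$ outside the centre subspace of $A$. For $0<u\le3$, the eigenvalues of $e^{Au}$ have modulus in $[1,2)$. An identity $e^{Au}v=2^jv$ would thus force $j=0$, and would put $v$ in the centre subspace. So no such identity holds.

Since $4e^{-3}<1/5$, there is $u_0>0$ such that a unit-rate Poisson process has two points at least $u_0$ apart in $[0,3]$ with probability above $4/5$. By compactness, for small $\kappa$ the sets $e^{Au}\mathcal B(v,\kappa)$, $u_0\le u\le3$, are at distance at least $\kappa$ from $\mathcal K$. Fix such a $\kappa$.

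The round begins with a test. Hold $z_t=v$ for three time units, and *pass* if two spikes occur at least $u_0$ apart.

*If the test fails*, stop with $z^*=0$ and $\Lambda=2$. Since $e^{3/5}/2<0.92$ and $4\cdot0.92^{30}<1/2$,
$$
V(x',2)\le4+\tfrac12\big(\psi(x)-1\big). \tag{11}
$$
If $|x|\le\kappa/2$, the rate is one throughout the test, so failure has probability below $1/5$. Otherwise $\psi(x)>2^{30}$. In both cases (11) shows that failure contributes at most $\frac45\psi(x)$ to $\mathbf EV(x',\Lambda)$.

*If the test passes*, let the two spikes occur at $t$ and $t+u$. Then $y=e^{At}x+v$ lies in some $2^j\mathcal B(v,\kappa)$, so $e^{Au}y$ is at distance at least $2^j\kappa$ from $\mathcal K$. The second spike shows that $e^{Au}y+v-e^{Au}v\in\mathcal K$. Hence $2^j\kappa\le3$, and $|e^{3A}x|<r-1$ for a constant $r$.

Restart the clock and apply Lemma 2 to $\xi=e^{3A}x+\zeta$, with $\zeta$ uniform on the unit ball. This amounts to adding $e^{At}\zeta$ to all later offsets. In terms of $y=e^{At}\xi$, the procedure requests half-spaces $\{p^\top y>\theta\}$, up to their boundaries, with $|p|=1$ and $\theta$ bounded. For a large integer $j$, use the offset
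$$
z=2^j(v-\kappa p)-\theta p .
$$
Then $y+z\in2^j\mathcal B(v,\kappa)$ exactly when $|y-\theta p-2^j\kappa p|<2^j\kappa$, and the other balls of $\mathcal K$ are at distance of order $2^j$. So $1_{\mathcal K}(y+z)\to1\{p^\top y>\theta\}$ off the hyperplane as $j\to\infty$.

The density of $\xi$ is bounded by a constant and supported in $\mathcal B(0,r)$. By (10), the spikes agree with those of Lemma 2 with probability tending to one, uniformly in $x$. End with the offset $-\hat x$ and the scale $\Lambda$ of that lemma. On agreement, $|x'|\le\Lambda$ and $V(x',\Lambda)\le(1+(4/\kappa)^{30})\Lambda^2$. Otherwise $V(x',\Lambda)$ is bounded independently of $j$.

With $\epsilon$ small and then $j$ large, passing contributes at most $\frac1{10}\le\frac1{10}\psi(x)$. Lemma 3 applies to the tuning curve $\phi1_{\mathcal K}$, and Theorem 1 follows. ∎

### 2.5 Sigmoidal and Bell-Shaped Tuning

We now prove Theorem 2, using (8) with $2a+2\eta<g(2)$. Hold $z_t=1$ for three time units. If no spike occurs, stop with $z^*=0$ and $\Lambda=2$. For $x\ge-1/2$, this has probability $e^{-3}<1/5$, and $V(x',2)\le4\psi(x)$. For $x<-1/2$, (11) holds and $\psi(x)>2^{30}$. Failure again contributes at most $\frac45\psi(x)$.

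If a spike occurs, then $y=e^{3a}x+3>1$ and $y^{2+2\eta}\le C\psi(x)$. Restart the clock and search for $y$ for a time $T$, with $s=2$ and $w_0(u)=\eta u^{-1-\eta}$ on $(1,\infty)$. The offset $e^{at}(3-\theta_t)$ realises the threshold $\theta_t$. Write $\ell=\ell_T$.

Since $w_t/w_0$ is nonincreasing, the mass of $w_t$ beyond $u\ge\ell_t$ is at most $(\ell_t/u)^\eta$. So no threshold exceeds $q^{-1/\eta}\ell$. Beyond that point $w_T/w_0$ is constant, and by normalisation the constant is at most $\ell^\eta/q$. Using this for $y>q^{-1/\eta}\ell$, and Lemma 1 for smaller $y$, we get
$$
(y-\ell)\,(y/\ell)^\eta\le\frac1{q\,w_T(y)}.
$$

End with $x'=e^{aT}(y-\ell)$ and a power of two $\Lambda$ within a factor of two of $e^{(a-1)T}\ell$. Then
$$
V(x',\Lambda)\le Ce^{2aT}\big(e^{-2T}y^2+e^{2\eta T}w_T(y)^{-2}\big).
$$
By Lemma 1 the expectation is at most $Ce^{(2a+2\eta-g(2))T}\psi(x)$, which is below $\psi(x)/20$ for large $T$.

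To keep the offsets and $\Lambda$ bounded, abort at the $J$-th spike of the search, with $z^*=0$ and $\Lambda=1$. This adds at most $C_T\,\psi(x)\,\mathbf P(\mathrm{Poisson}(T)\ge J)$, which is below $\psi(x)/20$ for large $J$. Lemma 3 now gives the first claim.

Suppose instead that the tuning curves are integrable. Fix the seed, and let $\bar X$ be the state under the control that is applied as long as no spike occurs. It is Gaussian with density at most $Ce^{-at}$. So $I=\int_0^\infty\sum_m\lambda^m(\bar X_t)\,dt$ has finite mean, and $|\bar X_t|\to\infty$ in probability. Restricting to the event of no spikes gives $\mathbf EX_t^2\ge\mathbf E[e^{-I}\bar X_t^2]\to\infty$. ∎

## 3 Estimation with a Finite Poisson Code

### 3.1 The Gap Between the Two Tasks

Without control, the code cannot react when spikes happen to be scarce. It must serve a normal spike train and a sparse one at the same time. We exploit this with a broadcast argument, in the spirit of [19, 20].

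Suppose a code admits estimation. Then $\mathrm{mmse}(T)$ is bounded along a sequence $T\to\infty$. Fix $k$ with $S_k>0$, put $s=2/k$, and use the reduction of Section 2.1. For each $T$, fix a value of the revealed data at which the posterior mean $\hat Y$ has mean squared error at most $C$. Given $Y=y$, the spike trains are now Poisson processes with deterministic rates. By Markov's inequality and (3), there is a compact set $\mathcal G\subset\mathbb R^k$ with
$$
\mathrm{vol}(\mathcal G)\ge ce^{S_kT},\qquad\mathbf E_y|\hat Y-y|^2\le C\quad\text{for }y\in\mathcal G. \tag{12}
$$

The set $\mathcal G$ contains $e^{S_kT+o(T)}$ points at mutual distance at least $T$. Their expected total spike counts lie in $[0,T]$. By the pigeonhole principle, and after passing to a subsequence, we can keep $e^{S_kT+o(T)}$ points whose expected counts are all $(q+o(1))T$, for some $q\in[0,1]$. Let $Y$ now be uniform on these points.

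For rational $\beta\in(0,1)$, let $N^\beta$ be obtained from the spike trains $N$ by keeping each spike with probability $\beta$. Put $d(\beta)=1-\beta+\beta\log\beta$ and fix $\gamma>qd(\beta)/2$. Divide $\mathbb R^k$ into cubes of side $e^{\gamma T}$, and let $\Gamma$ be the cube containing $Y$. Writing $\mathcal H$ for entropy,
$$
S_kT+o(T)=I(Y;N^\beta)+\mathcal H(\Gamma\mid N^\beta)+\mathcal H(Y\mid\Gamma,N^\beta). \tag{13}
$$
We bound the three terms in turn.

The first is at most the average divergence of the law of $N^\beta$ given $Y$ from homogeneous Poisson trains with the same overall mean rate. Since $\lambda^m\le\phi$, this is at most $\beta q\log(1/q)\,T+o(T)$.

For the second, (12) shows that $|\hat Y-y|>e^{\gamma T}$ has probability at most $Ce^{-2\gamma T}$ under the original law. The log-likelihood ratio of the thinned law to the original one is $\log\beta$ times the spike count, plus $(1-\beta)(q+o(1))T$. Under the thinned law this is $qd(\beta)T+o(T)$ in probability, uniformly in $y$. So the event has probability $o(1)$ under the thinned law too. Applying $\hat Y$ to $N^\beta$ therefore locates $\Gamma$ among $3^k$ cubes with probability $1-o(1)$. By Fano's inequality the second term is $o(T)$.

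For the third, write $\beta=i/j$ and split $N$ at random into $j$ pieces, which are independent and identically distributed given $Y$. The superposition of the first $i$ pieces is a sufficient statistic for them and has the law of $N^\beta$. Given $\Gamma$, successive pieces add nonincreasing amounts of information about $Y$. Hence
$$
\mathcal H(Y\mid\Gamma,N^\beta)\le(1-\beta)\,\mathcal H(Y\mid\Gamma)+\beta\,\mathcal H(Y\mid\Gamma,N).
$$
Since the points are $T$-separated, $\mathcal H(Y\mid\Gamma)\le k\gamma T+o(T)$. For the same reason, (12) and Fano's inequality give $\mathcal H(Y\mid N)=o(T)$.

Insert these bounds in (13) and let $\gamma\downarrow qd(\beta)/2$. We obtain
$$
sS_k\le s\beta q\log(1/q)+(1-\beta)\,q\,d(\beta),
$$
which extends by continuity to all $\beta\in[0,1]$. The choice $\beta=q^s$ gives
$$
sS_k\le\tilde g(s):=\max_{0\le q\le1}\big[q-q^{1+s}-q^{1+s}d(q^s)\big].
$$
The bracket vanishes at both endpoints and is strictly less than $q-q^{1+s}$ between them. So $\tilde g(s)<g(s)$. In the original time units, with the maxima taken over $k$ such that $S_k>0$,
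$$
\Phi_e\ \ge\ \max_k\frac{2S_k}{k\,\tilde g(2/k)}\ >\ \max_k\frac{2S_k}{k\,g(2/k)}=\Phi_c .
$$

For $k=1$ a sharper bound follows from a published result.

**Theorem (Burnashev and Kutoyants [13]).** *Let a parameter $\vartheta\in[0,1]$ be observed through a Poisson process on $[0,T]$ with deterministic intensity $0\le\lambda(\vartheta,t)\le\phi$. Then, as $T\to\infty$,*
$$
\inf_{\lambda,\hat\vartheta}\ \sup_\vartheta\ \mathbf E_\vartheta(\hat\vartheta-\vartheta)^2=e^{-\phi T(1+o(1))/6}.
$$

Take $k=1$ in (12). The function $G(y)=\mathrm{vol}(\mathcal G\cap(-\infty,y])/\mathrm{vol}(\mathcal G)$ maps $\mathcal G$ onto $[0,1]$, with Lipschitz constant at most $Ce^{-a_1T}$. Encode $\vartheta$ by the rates of its smallest preimage in $\mathcal G$, and estimate it by $G(\hat Y)$. The risk is at most $Ce^{-2a_1T}$ for every $\vartheta$. Placed end to end, the $M$ trains form one Poisson process of duration $MT$ and peak rate $\phi$. Hence $2a_1\le\Phi/6$, which gives $\Phi_e\ge12a_1$.

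### 3.2 An Optimal Code for a Scalar System

It remains to construct a code for $n=1$ and $A=a<1/12$. The uncontrolled state sweeps through space ever faster, so a pseudo-random pattern in space can play the part of the time-varying random codes of [4]. We say that a point is *$\kappa$-deep* in a set if it lies in the set at distance more than $\kappa$ from the boundary.

**Lemma 4.** *For every $\epsilon>0$ there are a set $F\subset\mathbb R$ and numbers $\kappa,r>0$ with the following property. Let $|x|\le3|y|$ and $|x-y|\ge r$, and let $\tau$ be a positive integer. Then the times $u\in[0,\tau]$ at which $e^{au}x$ is $\kappa$-deep in $F$ and $e^{au}y$ is $\kappa$-deep in its complement have measure at least $(\frac14-\epsilon)\tau$.*

*Proof.* The flow preserves the conditions on $(x,y)$, so we may take $\tau=1$. Let $F$ contain $[-r_0,r_0)$, with $r_0$ an integer. In each remaining cell $[i,i+1)$, include one of the two halves, chosen by an independent fair coin.

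A trajectory crosses such a cell in time at most $1/(ar_0)$, at a speed that is constant up to a factor $1+1/r_0$. Choose $r_0$ large and $\kappa$ small. Then, whatever the coins, every trajectory spends time at least $\frac12-\frac\epsilon4$ in $F$, and at most $\frac\epsilon4$ within $2\kappa$ of $\partial F$.

Consider $x,y\in\kappa e^{-a}\mathbb Z$ with $|x-y|\ge1$, $|x|\le4|y|$ and $|y|\ge r/5>r_0+2$. Put
$$
Z=\int_0^11_F(e^{au}x)\big(\tfrac12-1_F(e^{au}y)\big)\,du .
$$
Condition on the coins of the cells contained in $(-|y|,|y|)$. The second trajectory never visits these cells, and never occupies the same cell as the first at the same time. So $Z$ has conditional mean zero.

Each remaining coin changes $Z$ by at most the time the two trajectories spend in its cell. These times are at most $C/|y|$ and sum to at most $2$. McDiarmid's inequality [21] gives $\mathbf P(Z<-\epsilon/4)\le e^{-c|y|}$. For large $r$ these probabilities sum to less than one over all lattice pairs. Fix coins for which $Z\ge-\epsilon/4$ for every such pair.

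The time with $e^{au}x\in F$ and $e^{au}y\notin F$ is then at least $\frac14-\frac\epsilon8-\frac\epsilon4$. Removing the times at which either point is within $2\kappa$ of $\partial F$ costs at most $\frac\epsilon2$. For large $r$, any pair in the statement rounds to one of our lattice pairs, and rounding moves the trajectories by at most $\kappa$. ∎

Choose $\epsilon<1/4$ so that $\chi=(\frac14-\epsilon)(1-\epsilon)>3a$. Every neuron receives the tuning curve $\phi1_{\Delta F}$, where the dilation $\Delta$ is fixed below.

Divide time into blocks of integer length $\tau$. For $j\ge0$ put
$$
x_j=X_{j\tau},\qquad\omega_j=\sup_{0\le u\le\tau}|e^{-au}X_{j\tau+u}-x_j| .
$$
For $j<0$ put $x_j=0$ and $\omega_j=0$, except that $\omega_{-1}=|X_0|$. Then $|e^{-a\tau}x_{j+1}-x_j|\le\omega_j$ for all $j$. The $\omega_j$ are independent. For $j\ge0$, each is the maximum modulus of a Gaussian martingale of variance at most $D/2a$. So $\mathbf Ee^{\omega_j}\le C$ uniformly in $j$ and $\tau$.

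Fix $J$. Let $X'$ be a conditionally independent copy of $X$ given the spikes up to time $J\tau$, and mark its quantities with primes. Then $\mathrm{mmse}(J\tau)=\frac12\mathbf E(x_J-x_J')^2$. The copy has the same joint law with the spikes as $X$ has, so $X'\in\Delta F$ at every spike.

Let $\mathcal A_i$ be the event $\sum_{j=J-i}^{J-1}(\omega_j+\omega_j')\le K\tau i$. By Chernoff's bound, there is $K$ independent of $\tau$ such that
$$
\mathbf P(\mathcal A_i^c)\le2e^{-3a\tau i}. \tag{14}
$$
Let $i^*$ be the least $i\ge1$ for which $\mathcal A_i$ holds and $|x_{J-i}-x'_{J-i}|\le i^2$. It is finite, and
$$
|x_J-x_J'|\le C_\tau\,(i^*)^2e^{a\tau i^*}. \tag{15}
$$
If $i^*=i+1$, then either $\mathcal A_i$ fails or the event
$$
\mathcal E_i=\mathcal A_i\cap\big\{i^2<|x_{J-i}-x'_{J-i}|\le C_\tau i^2\big\}
$$
occurs. The latter requires $i\le J$.

We bound $\mathbf P(\mathcal E_i)$ for large $i$. By symmetry, at the cost of a factor of two, we may assume $|x_{J-i}|\le|x'_{J-i}|$. Put $y_j=\lfloor x_j'\rfloor$, and fix $\Delta$ by $\kappa\Delta=e^{a\tau}(1+K\tau/\epsilon)$. On $\mathcal E_i$ the initial gap exceeds $i^2$, while the total noise is at most $K\tau i$. Hence, for $i$ above a bound independent of $J$,
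$$
|x_j|\le3|y_j|,\qquad|x_j-y_j|\ge r\Delta\qquad(J-i\le j<J). \tag{16}
$$

There is also a set $\mathcal J$ of at least $(1-\epsilon)i$ of these blocks on which $\omega_j+\omega'_j\le K\tau/\epsilon$. On such a block, $X$ and $X'$ stay within $\kappa\Delta$ of the free trajectories from $x_j$ and $y_j$. Lemma 4 then yields a set of times, of measure at least $\chi\tau i$, at which $X\in\Delta F$ and $X'\notin\Delta F$. This set is determined by $X$, $(y_j)$ and $\mathcal J$, and it contains no spike.

Now condition on $X$ and count the possible pairs $((y_j),\mathcal J)$, keeping only those that satisfy (16) and have $\omega_j\le K\tau/\epsilon$ on $\mathcal J$. There are at most $C_\tau i^2$ values of $y_{J-i}$ and $2^i$ sets $\mathcal J$. The integers $y_{j+1}-\lfloor e^{a\tau}y_j\rfloor$ have absolute sum at most $e^{a\tau}(K\tau+3)i$. Since at most $(2e(b+1))^i$ vectors in $\mathbb Z^i$ have absolute sum at most $bi$, there are at most $C_\tau i^2(C\tau e^{a\tau})^i$ pairs, with $C$ independent of $\tau$.

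For each pair, the firing rate is one on its set of times. That set is therefore free of spikes with probability at most $e^{-\chi\tau i}$. Thus
$$
\mathbf P(\mathcal E_i)\le C_\tau i^2\big(C\tau e^{(a-\chi)\tau}\big)^i .
$$
Since $\chi>3a$, we can fix $\tau$ with $C\tau e^{(3a-\chi)\tau}<1$. Together with (14) and (15), this bounds $\mathrm{mmse}(J\tau)$ by a convergent series independent of $J$. Within a block, $\mathrm{mmse}(J\tau+u)\le e^{2a\tau}\mathrm{mmse}(J\tau)+C_\tau$. The code admits estimation, and Theorem 3 is proved. ∎

## 4 Conclusion and Discussion

For every unstable, stabilisable linear system there is a range of peak rates in which a finite population can support control, while no choice of its tuning curves can track the uncontrolled state. The difference found in [1] concerned which code is best. With finitely many neurons and an unstable system, the task also decides whether any code works.

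The unstable counterparts of the examples in [1] illustrate formula (1). For two growing modes,
$$
\Phi_c=\max\big(3\sqrt3\,a_1,\ 4(a_1+a_2)\big).
$$
The second mode does not raise the critical rate until $a_2$ exceeds $(3\sqrt3/4-1)\,a_1\approx0.3\,a_1$. An oscillator with natural frequency $\omega$ and negative damping $-2\omega<\gamma<0$ has $\Phi_c=4|\gamma|$, while $\Phi_e\ge6|\gamma|$. Channel capacity predicts neither threshold: in one dimension it gives only $\Phi\ge e\,a\approx2.72a$, against $5.20a$ for control and $12a$ for estimation.

Several questions remain. We have not decided what happens exactly at the critical rates, and for $n\ge2$ we have only lower bounds on $\Phi_e$. Our controllers use brief, strong inputs, and we have shown only that their cost is finite. The model also allows firing rates to fall to zero, so that a spike can exclude states outright. How spontaneous activity changes the gap between the two tasks is left open.
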